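\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Bi}{\mathcal{B}}
\newcommand{\Ai}{\mathcal{A}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\Ni}{\mathcal{N}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Ti}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Trace-Norm Proof of the Alternating Projection Theorem for Quantum State Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Ticozzi, Zuccato, Johnson and Viola states that, in finite dimension, a nonzero intersection of finitely many fixed-point sets of quantum channels can be stabilized by cycling through suitable idempotent channels, provided that the support of the intersection equals the intersection of the supports. We give a short proof that needs only elementary matrix theory and compactness. It rests on one lemma, about the growth of supports when the trace norm is preserved. The subspace and full-rank theorems, which were ingredients of the original proof, become special cases. We also recover the results on randomized order and the criteria for quasi-local stabilizability of pure and of full-rank states.
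\end{abstract}

\section{Introduction}

A natural way to stabilize a set of quantum states in discrete time is to write it as an intersection of simpler sets, and to project onto these in turn. In a Hilbert space, with orthogonal projections, such a scheme converges by the theorem of von Neumann and Halperin \cite{halperin}. A quantum device, however, must use completely positive, trace-preserving (CPTP) projections, and these need not be orthogonal.

Ticozzi, Zuccato, Johnson and Viola \cite{tzjv} treat this problem in three stages: the sets are full operator algebras on subspaces (their Theorem~5), or share a full-rank state (Theorem~6), or are general fixed-point sets obeying a condition on supports (Theorem~7). The last is the main theorem considered here. The first stage is a Lyapunov argument. The second uses the block structure of fixed-point sets to obtain a formula for each projection, checks from this formula that the projections are self-adjoint for a weighted inner product, and invokes the von Neumann--Halperin theorem. The third combines the other two through the invariance principle.

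The only shortcuts we know concern the second stage. A conditional expectation that preserves a faithful state is an orthogonal projection in the Hilbert space of that state \cite{takesaki,carpi}, and Halperin's theorem has a short proof in finite dimension (see e.g.\ \cite{zanardi}). This route alone cannot reach the general theorem. As the Appendix shows, there may be no inner product that makes all the projections orthogonal, and no function that decreases strictly whenever the state changes.

In this work we prove the general theorem directly. We use no structure theory of fixed points, no conditional expectations or Schwarz inequality, no weighted inner product and no classical alternating projection theorem. Fix a state $\rho$ of maximal support in the target set, and follow the orbit $\omega_t$ of a limit point of the dynamics. Every norm $\|\omega_t-\lambda\rho\|_1$ is constant in $t$. One lemma, which turns preservation of the norm into growth of the support, is then applied twice:
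\begin{itemize}
\item with $\lambda=1$, it confines $\omega_t$ to the support of $\rho$;
\item with arbitrary $\lambda$, it shows that $\omega_t$ does not move.
\end{itemize}

Several ingredients are borrowed, although we prove everything we use. The facts in Section~\ref{sec:fixed} and the conservation law \eqref{eq:cons} are standard; see \cite[Ch.~6]{wolf} and \cite{fagnola}. Passing to a limit point is the idea behind LaSalle's principle \cite{lasalle} and the theory of paracontractions \cite{ekn}. The closest precedent for our last step is due to Jen\v{c}ov\'a \cite[Lemmas~4 and~5]{jencova}. In studying sufficient subalgebras, she compares the kernels of $\omega-\lambda\rho$ before and after a trace-preserving conditional expectation that preserves all their trace norms. Our contribution is to see that growth of supports handles both the transient and the stationary part of the problem, and so gives the entire theorem.

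Section~\ref{sec:prelim} fixes notation and constructs the projections. Section~\ref{sec:main} proves the theorem, then derives its special cases and its randomized form. Section~\ref{sec:ql} treats the applications to multipartite systems, Theorems~8 and~9 of \cite{tzjv}.

\section{Preliminary material}\label{sec:prelim}

\subsection{Models and notation}

Throughout, $\Hi$ is a finite-dimensional Hilbert space and $\Bi(\Hi)$ is its space of operators. A \emph{state} is a positive semidefinite operator of trace one. The dynamics is $\tau_t=\Ei_t(\tau_{t-1})$, $t\geq1$, with each $\Ei_t$ CPTP. The dual $\Ei^\dag$ of a CPTP map is positive and unital.

A \emph{fixed-point set} is a space $\fix(\Ei)=\{X:\Ei(X)=X\}$ with $\Ei$ CPTP. A \emph{CPTP projection onto} $\Ai$ is a CPTP map that takes values in $\Ai$ and fixes every element of $\Ai$.

For Hermitian $X$, we write $\supp(X)$ for its range and $X=X_+-X_-$ for its decomposition into positive and negative parts, so that $\|X\|_1=\Tr X_++\Tr X_-$. The support of a space of operators is the span of their ranges. For an orthogonal projector $P$ we set $P^\perp\equiv I-P$. We use freely that, for $A,B\geq0$, one has $\supp(A+B)=\supp(A)+\supp(B)$, and that $\Tr(AB)=0$ exactly when the two supports are orthogonal.

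\subsection{Fixed points and CPTP projections}\label{sec:fixed}

Let $\Ei$ be CPTP, $X$ Hermitian, and $\Pi$ the projector onto the support of $\Ei(X)_+$. Then
\begin{align*}
\|\Ei(X)\|_1&=\Tr[(\Pi-\Pi^\perp)\Ei(X)]\\
&=\|X\|_1-2\Tr[\Pi^\perp\Ei(X_+)]-2\Tr[\Pi\,\Ei(X_-)].
\end{align*}
So the trace norm cannot increase. If it is preserved, then $\Ei(X_+)$ and $\Ei(X_-)$ have orthogonal supports, that is,
\begin{equation}\label{eq:jordan}
\|\Ei(X)\|_1=\|X\|_1\quad\Longrightarrow\quad\Ei(X_\pm)=\Ei(X)_\pm .
\end{equation}

In particular, the parts $X_\pm$ of a Hermitian fixed point are fixed. A nonzero intersection $\Ai$ of fixed-point sets is closed under adjoints, and is therefore spanned by finitely many states. Their average is a state in $\Ai$ with support $\supp(\Ai)$. We call any such state \emph{maximal} in $\Ai$.

Every fixed-point set $\Ai=\fix(\Ti)$ admits a CPTP projection. Indeed, by compactness the means $\frac1m\sum_{k=0}^{m-1}\Ti^k$ have a CPTP limit point $\Gi$, which fixes $\Ai$ and satisfies $\Ti\Gi=\Gi$.

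\begin{defin}
Let $\Gi$ be a CPTP projection onto $\Ai$, let $\sigma$ be a maximal state in $\Ai$, and let $P$ be the projector onto $\supp(\Ai)$. We call
\begin{equation}\label{eq:reset}
\Ei(X)\equiv\Gi(PXP)+\Tr(P^\perp X)\,\sigma
\end{equation}
a \emph{resetting projection} onto $\Ai$.
\end{defin}

This map is CPTP, takes values in $\Ai$ and fixes $\Ai$, so it is a CPTP projection onto $\Ai$. The maps in the proofs of \cite[Theorems~5 and~7]{tzjv} have this form, with $\sigma=\Gi(P)/\Tr P$.

\section{Alternating projection methods}\label{sec:main}

\subsection{CPTP projections and supports}

\begin{lemma}[Growth of supports]\label{lem:supp}
Let $\Ei$ be a resetting projection onto $\Ai$, and let $X$ be Hermitian with $\|\Ei(X)\|_1=\|X\|_1$. If $X$ is traceless, or is supported in $\supp(\Ai)$, then
\[
\supp(X)\subseteq\supp(\Ei(X)).
\]
\end{lemma}

\begin{IEEEproof}
Let $Q$ be the projector onto the kernel of some $Y\in\Ai$ with $Y\geq0$. The operator $M\equiv\Ei^\dag(Q)$ satisfies $0\leq M\leq I$ and $\Tr(MY)=\Tr(QY)=0$, so $M\leq Q$. Since $\Ei(\sigma)=\sigma$, we have $\Tr[(Q-M)\sigma]=0$, so $Q-M$ vanishes on $\supp(\Ai)$. Thus
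\begin{equation}\label{eq:cons}
\Tr[Q\,\Ei(Z)]=\Tr(QZ)
\end{equation}
for every $Z\geq0$ supported in $\supp(\Ai)$. The choice $Y=\Ei(Z)$ makes the left side zero, and hence $\supp(Z)\subseteq\supp(\Ei(Z))$.

If $X$ is supported in $\supp(\Ai)$, apply this to $Z=X_\pm$ and use \eqref{eq:jordan}. If $X\neq0$ is traceless, then by \eqref{eq:jordan} the operators $\Ei(X_\pm)$ are two nonzero elements of $\Ai$ with orthogonal supports. Neither support can be all of $\supp(\Ai)=\supp(\sigma)$, so \eqref{eq:reset} forces $\Tr(P^\perp X_\pm)=0$. We are then in the previous case.
\end{IEEEproof}

\subsection{Convergence of cyclic projections}

The following is \cite[Theorem~7]{tzjv}. The assumption $\hat\Ai\neq\{0\}$ is implicit there, since no CPTP map has range $\{0\}$.

\begin{thm}[General fixed-point sets]\label{thm:main}
Let $\Ai_1,\ldots,\Ai_r$ be fixed-point sets such that $\hat\Ai\equiv\bigcap_j\Ai_j\neq\{0\}$ and
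\begin{equation}\label{eq:hyp}
\supp(\hat\Ai)=\bigcap_{j=1}^r\supp(\Ai_j).
\end{equation}
Then there are CPTP projections $\Ei_j$ onto $\Ai_j$ for which $(\Ei_r\cdots\Ei_1)^n$ converges, as $n\to\infty$, to a CPTP projection $\Ei_{\hat\Ai}$ onto $\hat\Ai$. Any resetting projections have this property.
\end{thm}

\begin{IEEEproof}
Take resetting projections $\Ei_j$, and read the indices of $\Ei_t$ and $\Ai_t$ modulo $r$. Let $\rho$ be maximal in $\hat\Ai$. Given a state $\tau_0$, put $\tau_t\equiv\Ei_t(\tau_{t-1})$. Choose a limit point $\omega_0$ of the sequence $(\tau_{nr})_n$ and put $\omega_t\equiv\Ei_t(\omega_{t-1})$. Each $\omega_t$ is a limit point of the trajectory, along which the distance to $\lambda\rho$ is non-increasing and hence convergent. Therefore
\begin{equation}\label{eq:const}
\|\omega_t-\lambda\rho\|_1\ \text{ is independent of $t$, for all }\lambda\in\mathbb{R}.
\end{equation}

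First take $\lambda=1$. The operators $\omega_t-\rho$ are traceless, so by Lemma~\ref{lem:supp} their supports are non-decreasing in $t$. Also $\omega_u-\rho\in\Ai_u$ for $u\geq1$. Hence, by \eqref{eq:hyp},
\[
\supp(\omega_t-\rho)\subseteq\bigcap_{u=t+1}^{t+r}\supp(\Ai_u)=\supp(\rho).
\]
So every $\omega_t$ is supported in $\supp(\rho)$.

The lemma now applies to $\omega_{t-1}-\lambda\rho$ for every real $\lambda$, and gives $\ker(\omega_t-\lambda\rho)\subseteq\ker(\omega_{t-1}-\lambda\rho)$. In other words,
\[
\omega_tv=\lambda\rho v\quad\Longrightarrow\quad\omega_{t-1}v=\lambda\rho v=\omega_tv .
\]
As $\lambda$ varies, such vectors $v$ include a basis of $\supp(\rho)$: working on that subspace, take $v=\rho^{-1/2}e$, with $e$ running over an eigenbasis of $\rho^{-1/2}\omega_t\rho^{-1/2}$. Thus $\omega_{t-1}=\omega_t$ for all $t$, and $\omega_0\in\hat\Ai$.

It follows that $\|\tau_t-\omega_0\|_1$ is non-increasing. It has a subsequence tending to zero, so $\tau_t\to\omega_0$. Since states span $\Bi(\Hi)$, the maps $(\Ei_r\cdots\Ei_1)^n$ converge. Their limit is CPTP, takes values in $\hat\Ai$ and fixes $\hat\Ai$.
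\end{IEEEproof}

\noindent\emph{Remark:} Complete positivity was only used to conclude that the maps we construct are completely positive. The theorem and its proof remain valid with ``positive and trace-preserving'' in place of ``CPTP'' throughout.

Theorems~5 and~6 of \cite{tzjv} are special cases.

\begin{cor}[Subspaces]\label{cor:sub}
Let $\Hi_1,\ldots,\Hi_r$ be subspaces with projectors $P_j$ and intersection $\hat\Hi\neq\{0\}$, and set
\begin{equation}\label{eq:sub}
\Ei_j(X)\equiv P_jXP_j+\Tr(P_j^\perp X)\,P_j/\Tr P_j .
\end{equation}
Then $(\Ei_r\cdots\Ei_1)^n$ converges to a CPTP projection onto $\Bi(\hat\Hi)$.
\end{cor}

\begin{IEEEproof}
The map $\Ei_j$ is a resetting projection onto $\Bi(\Hi_j)$. Moreover $\bigcap_j\Bi(\Hi_j)=\Bi(\hat\Hi)$, so \eqref{eq:hyp} holds.
\end{IEEEproof}

\begin{cor}[Full-rank fixed-point sets]\label{cor:full}
Let $\Ei_1,\ldots,\Ei_r$ be arbitrary CPTP projections whose common fixed points $\hat\Ai$ include a full-rank state. Then $(\Ei_r\cdots\Ei_1)^n$ converges to the unique CPTP projection onto $\hat\Ai$.
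\end{cor}

\begin{IEEEproof}
All supports equal $\Hi$. So \eqref{eq:hyp} holds, and every CPTP projection onto one of these sets is resetting, with $P=I$. For uniqueness, let $\Ei,\Ei'$ be CPTP projections onto $\hat\Ai$, let $\tau$ be a state, and put $D\equiv\Ei(\tau)-\Ei'(\tau)\in\hat\Ai$. Applying \eqref{eq:cons} to both maps with $Y=D_-$ gives $\Tr D_+=\Tr(QD)=0$. As $D$ is traceless, $D=0$.
\end{IEEEproof}

\subsection{Robustness under randomization}

\begin{cor}
In the setting of Theorem~\ref{thm:main}, with resetting projections, let $\tau_t\equiv\Ei_{j(t)}(\tau_{t-1})$ for a state $\tau_0$. Assume that the $j(t)$ are independent, with $\mathbb{P}[j(t)=j]\geq\epsilon>0$ for all $j,t$. Then $\tau_t$ converges almost surely to a possibly random state in $\hat\Ai$. In the settings of Corollaries~\ref{cor:sub} and~\ref{cor:full} the limit is $\Ei_{\hat\Ai}(\tau_0)$.
\end{cor}

\begin{IEEEproof}
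Given $\delta>0$, choose $n$ such that $(\Ei_r\cdots\Ei_1)^n$ brings every state within $\delta$ of a state in $\hat\Ai$. Disjoint blocks of $nr$ steps spell out this product independently, each with probability at least $\epsilon^{nr}$, so almost surely one of them does. From then on the trajectory stays within $\delta$ of a single state in $\hat\Ai$. Taking $\delta=1,\frac12,\frac13,\ldots$ proves the first claim.

For the second, it suffices to find a CPTP projection $\Gi$ onto $\hat\Ai$ with $\Gi\Ei_j=\Gi$ for all $j$, for then both the random and the cyclic limit equal $\Gi(\tau_0)$. In the full-rank case $\Gi=\Ei_{\hat\Ai}$ works, by uniqueness. In the subspace case define $\Gi$ by \eqref{eq:sub}, using the projector $\hat P$ onto $\hat\Hi$. Then $\Gi\Ei_j(X)-\Gi(X)$ is a traceless multiple of $\hat P$, hence zero.
\end{IEEEproof}

As states are bounded, convergence in probability and in expectation follows, as in \cite[Corollaries~2 and~3]{tzjv}.

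\section{Quasi-local state stabilization}\label{sec:ql}

\subsection{Locality and minimal fixed-point sets}

Let $\Hi=\bigotimes_{a=1}^N\Hi_a$. For a set $S$ of sites write $\Hi_S\equiv\bigotimes_{a\in S}\Hi_a$, with $\Hi_\emptyset=\mathbb{C}$, and let $\overline S$ be its complement. Fix sets of sites $\Ni_1,\ldots,\Ni_K$. A \emph{neighborhood map} is a CPTP map on some $\Bi(\Hi_{\Ni_j})$, tensored with the identity map on the other sites.

\begin{defin}
A state $\rho$ is \emph{quasi-locally stabilizable} (QLS) if some sequence of neighborhood maps, each fixing $\rho$, drives every state to $\rho$ from every starting time.
\end{defin}

Let $\Fi_j$ be the intersection of the fixed-point sets of all neighborhood maps on $\Ni_j$ that fix $\rho$. By finite dimension, finitely many maps suffice in this intersection. By the averaging of Section~\ref{sec:fixed}, they can be taken to be CPTP projections, still acting on $\Ni_j$. If $\rho$ has full rank, Corollary~\ref{cor:full} then shows that $\Fi_j$ is itself the fixed-point set of a map on $\Ni_j$. It is therefore the minimal fixed-point set of \cite{tzjv}. We do not need its algebraic description, given in \cite{jtv}.

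\subsection{Stabilizability criteria}

\begin{thm}[Full-rank states]
A full-rank state $\rho$ is QLS if and only if $\bigcap_j\Fi_j=\spn\{\rho\}$.
\end{thm}

\begin{IEEEproof}
The intersection is spanned by states, and no neighborhood map that fixes $\rho$ can move them. This proves necessity. For sufficiency, cycle through all the projections just chosen, for all $j$, and apply Corollary~\ref{cor:full}.
\end{IEEEproof}

The maps \eqref{eq:sub} reset the whole system and are in general not neighborhood maps, so pure states require a separate argument. In place of the maps proposed in \cite{tzjv}, we use the locally depolarizing maps of Verstraete, Wolf and Cirac \cite{vwc}, together with their idea of letting a depolarized region spread; see also \cite{feldmeier}. Write $\rho_{\Ni_j}$ for the reduced state and $\Hi_j^0\equiv\supp(\rho_{\Ni_j})\otimes\Hi_{\overline{\Ni_j}}$.

\begin{thm}[Pure states]
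A pure state $\rho=\ket\psi\bra\psi$ is QLS if and only if $\bigcap_j\Hi_j^0=\spn\{\psi\}$.
\end{thm}

\begin{IEEEproof}
If a map on $\Ni_j$ fixes $\rho$, each of its Kraus operators has $\psi$ as an eigenvector. By the Schmidt decomposition, it acts as a scalar on $\Hi_j^0$. The map thus fixes every state supported in $\Hi_j^0$, which proves necessity.

For sufficiency, let $P_j$ project onto $\Hi_j^0$ and define
\[
\Ri_j(X)\equiv P_jXP_j+\frac{I_{\Ni_j}}{\dim\Hi_{\Ni_j}}\otimes\Tr_{\Ni_j}(P_j^\perp XP_j^\perp).
\]
These neighborhood maps fix $\rho$ and do not decrease the fidelity $\bra\psi\tau\ket\psi$. It is enough to show that $\rho$ is the only fixed state of $\Ti\equiv\Ri_K\cdots\Ri_1$. Indeed, the means $\frac1m\sum_{k<m}\Ti^k(\tau)$ then converge to $\rho$, so the monotone fidelity tends to one.

Suppose that $\omega\neq\rho$ is a fixed state. Then $(\omega-\rho)_+$ is nonzero and fixed. Its support $V$ does not contain $\psi$, because $\bra\psi(\omega-\rho)\ket\psi<0$. The span of the Kraus operators of $\Ri_j$ contains $P_j$ and all the operators
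\begin{equation}\label{eq:kraus}
\ket w\bra u\otimes I,\qquad w\in\Hi_{\Ni_j},\quad u\in\ker(\rho_{\Ni_j}),
\end{equation}
and hence contains $I$. So supports of positive operators can only grow along a cycle. As $V$ returns to itself, it is invariant under all the operators \eqref{eq:kraus}.

Choose a maximal set $S$ of sites such that $\Hi_S\otimes\phi\subseteq V$ for some nonzero $\phi\in\Hi_{\overline S}$; the empty set has this property. We claim that $\Hi_S\otimes\phi\subseteq\Hi_j^0$ whenever $\Ni_j\not\subseteq S$. Otherwise, for some $u\in\ker(\rho_{\Ni_j})$ and $y\in\Hi_{S\cap\Ni_j}$, the partial inner product $\phi'\equiv\bra u(y\otimes\phi)$ is nonzero. Applying \eqref{eq:kraus} to $z\otimes y\otimes\phi$ gives $z\otimes w\otimes\phi'\in V$ for all $z\in\Hi_{S\setminus\Ni_j}$ and $w\in\Hi_{\Ni_j}$. Then $\Hi_{S\cup\Ni_j}\otimes\phi'\subseteq V$, contrary to maximality.

Finally, let $\chi\in\Hi_S$ be a nonzero partial inner product of $\psi$ with a vector of $\Hi_{\overline S}$. The vector $\chi\otimes\phi\in V$ lies in $\Hi_j^0$ when $\Ni_j\subseteq S$, because $\psi$ does. It lies in the remaining $\Hi_j^0$ by the claim. It is therefore a nonzero multiple of $\psi$, contradicting $\psi\notin V$.
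\end{IEEEproof}

\section{Conclusions}

In finite dimension and under the support condition \eqref{eq:hyp}, convergence of alternating resetting projections follows from one lemma on the equality case of trace-norm contraction. The argument makes no distinction between pure, full-rank and intermediate targets, and requires no description of the fixed-point sets. Being based on compactness, it gives no explicit rate. For that purpose the orthogonality established in \cite{tzjv} remains useful in the full-rank case.

\appendix[Absence of a common inner product]

Let $\Hi=\mathbb{C}\ket0\oplus\mathbb{C}^2$ and $\rho=\ket0\bra0$, and let $\alpha\neq\beta$ be states with support $\mathbb{C}^2$. The spaces
\[
\Ai_1=\spn\{\rho,\alpha\},\quad\Ai_2=\spn\{\rho,\beta\},\quad\Ai_3=\spn\{\rho\}
\]
are fixed-point sets of maps that measure $\{\rho,I-\rho\}$ and then prepare a state. They satisfy \eqref{eq:hyp}. By \eqref{eq:cons} with $Y=\rho$, any CPTP projections onto $\Ai_1$ and $\Ai_2$ obey
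\[
\Ei_1(\beta)=\alpha,\qquad\Ei_2(\alpha)=\beta .
\]
Hence no function of the state decreases strictly at every step that changes the state. In particular, no inner product makes both $\Ei_1$ and $\Ei_2$ orthogonal projections.

The Lyapunov argument for \cite[Theorem~5]{tzjv} uses such a strict decrease, and the proof of \cite[Theorem~7]{tzjv} refers back to that argument. The example shows that a further step is needed there. The growth of supports in Lemma~\ref{lem:supp} supplies it.

\end{document}
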